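\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=black]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\xs}{x^{\star}}

\begin{document}

\title{A One-Step Contraction for Forward-Backward Algorithms with Controllable Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{fu2025family} proved that Nesterov's method with an $\alpha$-th power momentum coefficient, \texttt{NAG}-$\alpha$, converges at the rate $O(1/k^{2\alpha})$ on $\mu$-strongly convex functions, for every step size $s\le 1/L$, provided that its parameter $r$ exceeds $2\alpha$. We give a short proof of this theorem, with the same constant. The proof rests on one inequality, which says that a forward-backward step contracts the objective gap plus a squared displacement by the factor $1-\mu s$. A momentum coefficient in $[0,1]$ can only shorten that displacement. Hence the gap after $k$ steps is at most $(1-\mu s)^k$ times the initial gap, and the theorem follows for every $r\ge0$. The same argument covers the proximal and monotone variants, \texttt{FISTA}-$\alpha$, \texttt{M-NAG}-$\alpha$ and \texttt{M-FISTA}-$\alpha$.
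\end{abstract}

\section{Introduction}
\label{sec:intro}

Many problems in machine learning and imaging take the form
\[
\min_{x\in\R^d}\ \Phi(x)=f(x)+g(x),
\]
where $f$ is convex with an $L$-Lipschitz gradient and $g$ is a convex regularizer. When $g=0$, gradient descent with a step size $s\le1/L$ reduces the objective gap at the rate $O(1/k)$. The accelerated method (\texttt{NAG}) of \citet{nesterov1983} improves this to $O(1/k^2)$ by extrapolating after each gradient step. Beck and Teboulle extended it to general $g$, under the name \texttt{FISTA} \citep{beck2009a}, and also gave a monotone version \citep{beck2009b}. None of these methods uses a modulus of strong convexity. It is therefore natural to ask what they gain when $f$ happens to be $\mu$-strongly convex. The critical step size $s=1/L$ has been the hardest case, because the usual estimates draw on a term proportional to $1-Ls$.

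\subsection{Motivation: what the momentum coefficient contributes}
\label{subsec:motivation}

For $\alpha>0$, $r\ge0$ and $k\ge1$, put
\[
B_k=k^{\alpha}+rk^{\alpha-1},\qquad \beta_k=\frac{(k-1)^{\alpha}}{B_k}\in[0,1),\qquad \tau_k=k^{\alpha}B_k .
\]
The method \texttt{NAG}-$\alpha$ of \citet{fu2025family} starts from $x_0=y_0$ and iterates
\begin{equation}
\label{eq:nag}
\left\{\begin{aligned}
&x_k=y_{k-1}-s\nabla f(y_{k-1}),\\
&y_k=x_k+\beta_k(x_k-x_{k-1}).
\end{aligned}\right.
\end{equation}
Their main theorem (Theorem 3.1 there) is stated in terms of the quantity
\begin{equation}
\label{eq:E}
\cE(k)=s\tau_k\big(\Phi(x_k)-\Phi(\xs)\big)+\frac12\left\|B_k(y_k-x_k)+r(k-1)^{\alpha-1}(x_k-\xs)\right\|^2,
\end{equation}
where $\xs$ is the minimizer and, for now, $\Phi=f$. In their velocity notation, $B_k(y_k-x_k)=\sqrt{s}(k-1)^\alpha v_k$. Given a strongly convex $f$, a step size $s\in(0,1/L]$ and $r>2\alpha$, the theorem provides an integer $K$ such that
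\begin{equation}
\label{eq:rate}
\Phi(x_k)-\Phi(\xs)\le\frac{\cE(K)}{sk^{\alpha}\left(k^{\alpha}+rk^{\alpha-1}\right)},\qquad\forall k\ge K.
\end{equation}
Their proof bounds $\cE(k+1)-\cE(k)$ by six terms and determines the sign of the sum from four asymptotic expansions. A second computation treats the monotone method. Both computations are tied to the exact formula for $\beta_k$, which prompts the following question.
\begin{tcolorbox}
Which property of the momentum coefficient is responsible for the rate~\eqref{eq:rate}?
\end{tcolorbox}
\noindent We show that the bound $|\beta_k|\le1$ is enough.

\subsection{Overview of contributions}

\begin{itemize}
\item[(\textbf{I})] We prove a one-step inequality with the same expression on both sides (Lemma~\ref{lem:step}). A single application of it shows that a Lyapunov function with constant coefficients contracts by the factor $1-\mu s$. There are no cross terms to cancel and no auxiliary parameters to tune.

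\item[(\textbf{II})] We deduce~\eqref{eq:rate}, with the constant $\cE(K)$, for \texttt{NAG}-$\alpha$ and \texttt{FISTA}-$\alpha$ together (Theorem~\ref{thm:main}). The hypothesis $r>2\alpha$ is not needed, and a linear rate holds from the first iteration.

\item[(\textbf{III})] We obtain~\eqref{eq:rate} for the two monotone methods from the same inequality, with no new energy computation (Theorem~\ref{thm:mono}).
\end{itemize}

One point in the statement needs care. Fu and Shi fix $f$ and $s$ and then write the threshold as $K(\alpha,r)$. For $\alpha\neq1$ their proof absorbs errors into terms proportional to $\mu s$, so their threshold also depends on $\mu s$. Ours depends on the same three numbers and on nothing else. Appendix~\ref{app:K}, which the main proof does not use, shows that the dependence on $\mu s$ is unavoidable for every $\alpha\ne1$, and removes it for $\alpha=1$.

\subsection{Related works and organization}

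For the classical momentum coefficient and $s<1/L$, linear convergence was proved by \citet{li2024} and extended to the monotone methods by \citet{fu2024}. The closest predecessor of our argument is \citet{bao2023}. Using Lyapunov sequences built from potential and mixed or kinetic energies, they obtained global linear convergence for coefficients obeying Nesterov's rule. This includes $s=1/L$, where their factor is about $1-\mu^2/(4L^2)$. At that step size, \citet{zhang2026} proved an eventual factor $1-1/(8L/\mu+3)$ for smooth problems, and \citet{wang2025} obtained about $1-\mu/(3L)$ for methods with an added correction term. These last two bounds also carry a prefactor $k^{-2}$, which our linear bound does not. The common strategy is to estimate the decrease of an energy and then compare it with the energy itself. Lemma~\ref{lem:step} gives the contraction directly. Linear convergence is also known when $\sup_k\beta_k<1$ \citep{wen2017}, with explicit rates for constant momentum \citep{liwang2026}.

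The ingredients of our proof are not new. The sum of the objective gap and a squared displacement is a standard energy for inertial methods; see, for example, \citet{wen2017} and \citet{bao2023}. Inequality~\eqref{eq:three} below is the usual proximal gradient inequality \citep{beck2009a,beck2017} with the model error retained. Sharpening the descent estimate by a term at the new point is known for the method without momentum, from the refined descent lemma of \citet{zhang2019}. In that setting, the preprint \citep{pl2026} bounds the new gap by the model error, as we do in~\eqref{eq:error}. For $x=y$, Lemma~\ref{lem:step} recovers the factor $(1-\mu s)^2$ of \citet{taylor2018}. Our contribution is to keep the reference point $x$ free, so that the estimate can be iterated in the presence of momentum.

Section~\ref{sec:prelim} fixes the notation and proves the one-step inequality. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:mono} treats the monotone methods, and Section~\ref{sec:conclusion} concludes.

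\section{Preliminaries}
\label{sec:prelim}

For $0<\mu\le L$, let $\mathcal S^1_{\mu,L}(\R^d)$ be the class of $\mu$-strongly convex functions with an $L$-Lipschitz gradient. Its members satisfy
\begin{equation}
\label{eq:class}
\frac{\mu}{2}\|u-w\|^2\le f(u)-f(w)-\langle\nabla f(w),u-w\rangle\le\frac L2\|u-w\|^2,\qquad\forall u,w\in\R^d.
\end{equation}
Throughout, $f\in\mathcal S^1_{\mu,L}(\R^d)$, the function $g:\R^d\to\R$ is convex, $\xs$ is the minimizer of $\Phi=f+g$, and $s\in(0,1/L]$. We write
\[
\Delta(x)=\Phi(x)-\Phi(\xs),\qquad \rho=1-\mu s\in[0,1).
\]
If $\Psi$ is $m$-strongly convex with minimizer $w^\star$, then
\begin{equation}
\label{eq:sc}
\frac m2\|w-w^\star\|^2\le\Psi(w)-\Psi(w^\star)\le\frac{\|p\|^2}{2m},\qquad\forall w\in\R^d,\ p\in\partial\Psi(w).
\end{equation}
Both bounds come from $\Psi(u)\ge\Psi(w)+\langle p,u-w\rangle+\frac m2\|u-w\|^2$: apply it at $w^\star$ with $p=0$ for the first, and minimize over $u$ for the second.

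\begin{defn}[Forward-backward step]
For $y\in\R^d$, let
\begin{equation}
\label{eq:prox}
P_s(y)=\mathop{\arg\min}_{u\in\R^d}\left\{f(y)+\langle\nabla f(y),u-y\rangle+\frac1{2s}\|u-y\|^2+g(u)\right\}.
\end{equation}
The method \texttt{FISTA}-$\alpha$ is~\eqref{eq:nag} with its first line replaced by $x_k=P_s(y_{k-1})$. For $g=0$ it is \texttt{NAG}-$\alpha$.
\end{defn}

\begin{lemma}[One-step inequality]
\label{lem:step}
For all $x,y\in\R^d$, the point $z=P_s(y)$ satisfies
\begin{equation}
\label{eq:step}
\Delta(z)+\frac{\rho}{2s}\|z-x\|^2\le\rho\left(\Delta(x)+\frac{\rho}{2s}\|y-x\|^2\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $D(u)=f(y)+\langle\nabla f(y),u-y\rangle+\frac1{2s}\|u-y\|^2-f(u)$ be the error of the model in~\eqref{eq:prox}. The two halves of~\eqref{eq:class} give
\begin{equation}
\label{eq:D}
0\le D(u)\le D(w)+\langle\nabla D(w),u-w\rangle+\frac{\rho}{2s}\|u-w\|^2,\qquad\forall u,w\in\R^d.
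\end{equation}
The model $\Phi+D$ is $(1/s)$-strongly convex with minimizer $z$. Apply~\eqref{eq:sc} to it, and then~\eqref{eq:D} at $w=y$, where $D$ and $\nabla D$ vanish:
\begin{equation}
\label{eq:three}
\Delta(z)+D(z)+\frac1{2s}\|z-x\|^2\le\Delta(x)+D(x)\le\Delta(x)+\frac{\rho}{2s}\|y-x\|^2.
\end{equation}
Next let $p=-\nabla D(z)$. Since $z$ minimizes $\Phi+D$, we have $p\in\partial\Phi(z)$, so $2\mu\Delta(z)\le\|p\|^2$ by~\eqref{eq:sc}. By~\eqref{eq:D} with $w=z$ and $u=z+tp$, the polynomial $D(z)-t\|p\|^2+\frac{\rho}{2s}t^2\|p\|^2$ is nonnegative for all real $t$. Its discriminant is therefore nonpositive, which gives $s\|p\|^2\le2\rho D(z)$. Together these yield
\begin{equation}
\label{eq:error}
(1-\rho)\Delta(z)\le\rho D(z).
\end{equation}
Adding~\eqref{eq:error} to $\rho$ times~\eqref{eq:three} gives~\eqref{eq:step}.
\end{proof}

\section{Lyapunov analysis of NAG-$\alpha$ and FISTA-$\alpha$}
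\label{sec:main}

\subsection{Construction of the Lyapunov function}

We read the Lyapunov function off the right-hand side of~\eqref{eq:step}:
\begin{equation}
\label{eq:H}
\cH(k)=\Delta(x_k)+\frac{\rho}{2s}\|y_k-x_k\|^2.
\end{equation}
Since $|\beta_{k+1}|\le1$, Lemma~\ref{lem:step} with $(x,y)=(x_k,y_k)$ gives
\begin{equation}
\label{eq:contract}
\cH(k+1)\le\Delta(x_{k+1})+\frac{\rho}{2s}\|x_{k+1}-x_k\|^2\le\rho\,\cH(k),\qquad\forall k\ge0.
\end{equation}

\subsection{The $O(1/k^{2\alpha})$ convergence rate}

Geometric decay already implies every inverse polynomial rate. To obtain the particular constant in~\eqref{eq:rate}, we compare $\cH$ with $\cE$ at a single index.

\begin{theorem}
\label{thm:main}
Let $f\in\mathcal S^1_{\mu,L}(\R^d)$, let $g$ be convex, and let $s\in(0,1/L]$, $\alpha>0$ and $r\ge0$. From any $x_0=y_0$, the iterates of \texttt{FISTA}-$\alpha$, and in particular those of \texttt{NAG}-$\alpha$, satisfy
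\begin{equation}
\label{eq:linear}
\Phi(x_k)-\Phi(\xs)\le(1-\mu s)^k\big(\Phi(x_0)-\Phi(\xs)\big),\qquad\forall k\ge0.
\end{equation}
Moreover, there is a positive integer $K$, depending only on $\alpha$, $r$ and $\mu s$, for which~\eqref{eq:rate} holds. At the critical step size, the bound in~\eqref{eq:rate} is $L\cE(K)/\big(k^\alpha(k^\alpha+rk^{\alpha-1})\big)$.
\end{theorem}

\begin{proof}
The bound~\eqref{eq:linear} follows from~\eqref{eq:contract}, because $\Delta(x_k)\le\cH(k)$ and $\cH(0)=\Delta(x_0)$.

For $k\ge2$, put $\varepsilon_k=r(k-1)^{\alpha-1}/B_k$ and $c_k=1+(\varepsilon_k/(\mu s))^2$. Young's inequality gives $\rho\|a\|^2\le\|a+b\|^2+\|b\|^2/(1-\rho)$. Take $a=y_k-x_k$ and $b=\varepsilon_k(x_k-\xs)$, and note that $\|b\|^2\le2\varepsilon_k^2\Delta(x_k)/\mu$ by~\eqref{eq:sc}. Since $\tau_k\le B_k^2$, we obtain
\begin{equation}
\label{eq:compare}
s\tau_k\cH(k)\le c_k\,s\tau_k\Delta(x_k)+\frac{B_k^2}{2}\|a+b\|^2\le c_k\,\cE(k).
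\end{equation}
As $c_k\to1$, $\tau_{k+1}/\tau_k\to1$ and $\rho<1$, we can choose $K\ge2$ with $\rho\,\tau_{k+1}\le\tau_k/c_k$ for all $k\ge K$. By~\eqref{eq:contract}, the sequence $\tau_k\cH(k)$ is then nonincreasing for $k\ge K$, and for $k>K$,
\[
s\tau_k\Delta(x_k)\le s\tau_{K+1}\cH(K+1)\le\frac{s\tau_K\cH(K)}{c_K}\le\cE(K).
\]
For $k=K$, the bound~\eqref{eq:rate} is immediate from~\eqref{eq:E}.
\end{proof}

\begin{remark}[An explicit threshold]
We have $\rho\le e^{-\mu s}$, $\tau_{k+1}/\tau_k\le e^{2\alpha/k}$ and $\varepsilon_k\le r/(k-1)$. Hence every integer
\[
K\ge\max\left\{2,\ \frac{4\alpha}{\mu s},\ 1+\frac{\sqrt2\,r}{(\mu s)^{3/2}}\right\}
\]
is admissible. The original theorem does not quantify $K$, and we do not claim that this value is as small as one that could be extracted from its proof.
\end{remark}

\begin{remark}[The factor $1-\mu s$ is sharp]
\label{rem:sharp}
Take $f(x)=\mu x^2/2$ on $\R$, $g=0$, $\mu s<1$ and $x_0\ne0$. Then $z=\rho y$, and both sides of~\eqref{eq:step} equal $\frac{\rho}{2s}(x^2-2\rho xy+\rho y^2)$. Thus $\cH(k+1)\ge\beta_{k+1}^2\rho\,\cH(k)$. Since $\cH(1)>0$ and $\beta_k\to1$, it follows that $\cH(k)^{1/k}\to\rho$. Also, $\cH(k)$ is at most a constant multiple of $\Delta(x_k)+\Delta(x_{k-1})$. Therefore $\limsup_k\Delta(x_k)^{1/k}=1-\mu s$ for all $\alpha$ and $r$.
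\end{remark}

\section{Monotone $O(1/k^{2\alpha})$ convergence}
\label{sec:mono}

The method \texttt{M-FISTA}-$\alpha$ starts from $x_0=y_0$ and accepts a step only if it does not increase the objective:\footnote{The acceptance test for \texttt{M-FISTA}-$\alpha$ is printed with $f$ in \citet{fu2025family}. It must be read with $\Phi$, as in \citet{beck2009b}. Otherwise, a sequence $x_k$ started at the minimizer of $f$ would never move.}
\begin{equation}
\label{eq:mono}
\left\{\begin{aligned}
&z_k=P_s(y_k),\\
&x_{k+1}=\begin{cases}z_k,&\text{if }\Phi(z_k)\le\Phi(x_k),\\ x_k,&\text{otherwise},\end{cases}\\
&y_{k+1}=x_{k+1}+\beta_{k+1}(x_{k+1}-x_k)+\frac{B_k}{B_{k+1}}(z_k-x_{k+1}).
\end{aligned}\right.
\end{equation}
For $g=0$ this is \texttt{M-NAG}-$\alpha$. By Lemma~\ref{lem:step} with $x=y$, the first step is always accepted, so the last term is absent for $k=0$.

\begin{theorem}
\label{thm:mono}
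Under the assumptions of Theorem~\ref{thm:main}, the objective values of \texttt{M-NAG}-$\alpha$ and \texttt{M-FISTA}-$\alpha$ are nonincreasing and satisfy~\eqref{eq:rate} for some $K$ depending only on $\alpha$, $r$ and $\mu s$. If $\alpha\ge1$, they also satisfy~\eqref{eq:linear}.
\end{theorem}

\begin{proof}
The acceptance test gives $\Delta(x_{k+1})=\min\{\Delta(x_k),\Delta(z_k)\}$. The vector $y_{k+1}-x_{k+1}$ equals $\beta_{k+1}(z_k-x_k)$ after an accepted step and $(B_k/B_{k+1})(z_k-x_k)$ after a rejected one. The function $t^\alpha+rt^{\alpha-1}$ is nondecreasing for positive $t\ge k_0:=\max\{0,r(1-\alpha)/\alpha\}$. So for $k\ge k_0$ the multiplier lies in $[0,1]$ in either case, and Lemma~\ref{lem:step} gives
\[
\cH(k+1)\le\Delta(z_k)+\frac{\rho}{2s}\|z_k-x_k\|^2\le\rho\,\cH(k).
\]
The proof of Theorem~\ref{thm:main} used no other property of the iterates, so it applies once we also require $K\ge k_0$. If $\alpha\ge1$, then $k_0=0$ and~\eqref{eq:linear} follows as well.
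\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

The $O(1/k^{2\alpha})$ bounds for all four methods follow from Lemma~\ref{lem:step}, because extrapolation does not lengthen the displacement that the lemma controls. The critical step size needs no separate treatment. By Remark~\ref{rem:sharp}, the worst-case asymptotic factor of \texttt{NAG}-$\alpha$ is $1-\mu s$ whatever the values of $\alpha$ and $r$. In the worst case, tuning them can therefore affect only the transient phase and the subexponential prefactor. It would be interesting to determine that prefactor on the whole class $\mathcal S^1_{\mu,L}(\R^d)$.

\appendix
\section{Dependence of the threshold on $\mu s$}
\label{app:K}

This appendix shows that nothing is lost by letting $K$ depend on $\mu s$ when $\alpha\neq1$, and supplies a uniform threshold when $\alpha=1$.

\begin{proposition}
Let $r>2\alpha>0$. If $\alpha=1$, then~\eqref{eq:rate} holds for all four methods with every $K\ge2$. If $\alpha\ne1$, then no $K$ depending only on $\alpha$ and $r$ makes~\eqref{eq:rate} valid for all $\mu$, $f$ and $x_0$, even for \texttt{NAG}-$\alpha$ with $d=1$ and $s=L=1$.
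\end{proposition}

\begin{proof}
\textbf{The case $\alpha=1$.} This is the classical argument of \citet{beck2009a,beck2009b}. Let $z_k=P_s(y_k)$. Apply~\eqref{eq:three} with $y=y_k$ and $x=(kx_k+r\xs)/(k+r)$, and use $D\ge0$, $\rho\le1$ and $\Delta(x)\le\frac{k}{k+r}\Delta(x_k)$. Multiplying by $s(k+r)^2$ gives
\[
s(k+r)^2\Delta(z_k)+\frac12\|(k+r)z_k-kx_k-r\xs\|^2\le\cE(k).
\]
By the update for $y_{k+1}$, the vector in the norm is the one in $\cE(k+1)$. Moreover, $\Delta(x_{k+1})\le\Delta(z_k)$, and $\tau_{k+1}\le(k+r)^2$ because $r\ge2$. Hence $\cE(k+1)\le\cE(k)$, which implies~\eqref{eq:rate}.

\medskip\noindent
\textbf{The case $\alpha>1$.} Fix $K$. Take $f(x)=\mu x^2/2$ with $\mu=1/(4n^2)$, and $x_0=1$. By~\eqref{eq:contract}, $|x_{k+1}-x_k|^2\le2\cH(0)=\mu$, so $x_n\ge1/2$. Thus $\tau_n\Delta(x_n)\ge n^{2\alpha-2}/32\to\infty$ as $n\to\infty$, while $\cE(K)$ stays bounded. So~\eqref{eq:rate} fails at $k=n$ for large $n$.

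\medskip\noindent
\textbf{The case $\alpha<1$.} Here $\cE(1)$ is undefined, so fix $K\ge2$. Consider the motion with zero gradient: $\xi_1=-1$, $\xi_2=0$ and $\xi_{k+1}=\xi_k+\beta_k\delta_k$ for $k\ge2$, where $\delta_k=\xi_k-\xi_{k-1}>0$. The points $b_k=\xi_k+(k-1)\delta_k/r$ satisfy
\[
b_{k+1}-b_k=\frac{\delta_k}{r}\left[(k-1)^\alpha k^{1-\alpha}-(k-1)\right]>0.
\]
Put $b=b_K>\xi_K$. If $\xi_k\le b$ for all $k$, then $(k-1)\delta_k\ge r(b_{K+1}-b)>0$ for $k>K$. This gives $\sum_k\delta_k=\infty$, a contradiction. So there is a first index $n$ with $\xi_n>b$, and $n>K$.

Define a convex function with a $1$-Lipschitz derivative by $f_0(b)=0$ and
\[
f_0'(x)=\begin{cases}\max\{x,-1\},&x\le0,\\ 0,&0\le x\le b,\\ (x-b)/2,&x\ge b.\end{cases}
\]
On $f_0$, \texttt{NAG}-$\alpha$ with $x_0=-2$ and $s=1$ produces $x_k=\xi_k$ for $1\le k<n$, and then $x_n=(\xi_n+b)/2>b$. With $\xs=b$, both terms of $\cE(K)$ vanish, whereas $f_0(x_n)>0$. Finally, for $0<\mu<1$, the function $f_\mu(x)=(1-\mu)f_0(x)+\frac\mu2(x-b)^2$ belongs to $\mathcal S^1_{\mu,1}(\R)$ and has minimizer $b$. Each iterate depends continuously on $\mu\in[0,1)$. As $\mu\to0$, we therefore have $\cE(K)\to0$ while $\Delta(x_n)$ tends to a positive limit. So~\eqref{eq:rate} fails at $k=n$ for small $\mu$.
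\end{proof}

\begin{thebibliography}{99}

\bibitem[Bao et~al.(2023)]{bao2023}
C.~Bao, L.~Chen, and J.~Li.
The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter.
arXiv:2308.14080, 2023.

\bibitem[Beck(2017)]{beck2017}
A.~Beck.
\emph{First-Order Methods in Optimization}.
SIAM, 2017.

\bibitem[Beck and Teboulle(2009a)]{beck2009a}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
\emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem[Beck and Teboulle(2009b)]{beck2009b}
A.~Beck and M.~Teboulle.
Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems.
\emph{IEEE Transactions on Image Processing}, 18(11):2419--2434, 2009.

\bibitem[Fu and Shi(2024)]{fu2024}
M.~Fu and B.~Shi.
Lyapunov analysis for monotonically forward-backward accelerated algorithms.
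arXiv:2412.13527, 2024.

\bibitem[Fu and Shi(2025)]{fu2025family}
M.~Fu and B.~Shi.
A family of controllable momentum coefficients for forward-backward accelerated algorithms.
arXiv:2501.10051, 2025.

\bibitem[Li et~al.(2024)]{li2024}
B.~Li, B.~Shi, and Y.~Yuan.
Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity.
\emph{SIAM Journal on Optimization}, 34(2):2150--2168, 2024.

\bibitem[Li and Wang(2026)]{liwang2026}
H.~Li and X.~Wang.
Linear convergence of Nesterov's acceleration for all momentum parameter.
arXiv:2611.10205, 2026.

\bibitem[Nesterov(1983)]{nesterov1983}
Y.~Nesterov.
A method for solving the convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Mathematics Doklady}, 27(2):372--376, 1983.

\bibitem[Taylor et~al.(2018)]{taylor2018}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Exact worst-case convergence rates of the proximal gradient method for composite convex minimization.
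\emph{Journal of Optimization Theory and Applications}, 178:455--476, 2018.

\bibitem[Wang and Peypouquet(2025)]{wang2025}
Z.~Wang and J.~Peypouquet.
Convergence rate analysis for monotone accelerated proximal gradient method.
arXiv:2507.00939, 2025.

\bibitem[Wen et~al.(2017)]{wen2017}
B.~Wen, X.~Chen, and T.~K. Pong.
Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems.
\emph{SIAM Journal on Optimization}, 27(1):124--145, 2017.

\bibitem[Zhang and Yan(2026)]{zhang2026}
W.~Zhang and M.~Yan.
Linear convergence of adaptive accelerated gradient methods: A unified framework.
arXiv:2611.27366, 2026.

\bibitem[Zhang and Zhang(2019)]{zhang2019}
X.~Zhang and H.~Zhang.
A new exact worst-case linear convergence rate of the proximal gradient method.
arXiv:1902.09181, 2019.

\bibitem[arXiv:2612.26582(2026)]{pl2026}
Exact worst-case rates for (proximal) gradient descent under a Polyak--{\L}ojasiewicz inequality.
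Preprint, arXiv:2612.26582, 2026.

\end{thebibliography}

\end{document}
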